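# A Spectral Method of Moments for Hierarchical Imitation Learning without Transition Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical Imitation Learning (HIL) seeks the high- and low-level policies of an expert whose options are never observed. The existing spectral method for HIL requires all actions to have the same possible successor states. We remove this requirement and determine what replaces it. Assume that the option-transition matrices are invertible, that all options can reach the same successor states, and that every option–state pair has positive long-run frequency. A spectral method then recovers the policies up to relabeling, unless one option is a *tilt* of another: a reweighting by a function of the next state, on a component of the transition graph. When the option-transition matrices are positive, the absence of tilts is also necessary. For tilt-free experts with positive policies in a strongly connected environment, the mean squared error from one trajectory of length $T$ is at most $C\mathcal R/T+O(T^{-2})$, where $\mathcal R$ is an explicit trace of inverse graph Laplacians. We prove a matching local asymptotic minimax lower bound $\mathcal R/(CT)$. The factor $C$ depends only on the window length and on lower bounds for policy entries and singular values.

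*Keywords:* Markov Decision Processes, Options, Imitation Learning, Method of Moments, Identifiability, Minimax estimation.

## 1. INTRODUCTION

In the options framework for Hierarchical Reinforcement Learning (HRL), a high-level policy switches among low-level policies (Sutton et al., 1999). *Hierarchical Imitation Learning* (HIL) is the problem of recovering both levels from demonstrated states and actions. Expectation-Maximization (EM) is a common approach (Daniel et al., 2016). Its analysis by Zhang and Paschalidis (2021) is local and assumes a contraction condition.

Nguyen et al. (2023) obtained global recovery by adapting the method of moments for hidden Markov models (Hsu et al., 2012). Their main theorem concerns exact moments. It requires at least as many actions, and as many predecessors of each state, as there are options. It also requires every action to reach every neighboring state, which excludes deterministic navigation.

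Related identification results exist in other models. Hu and Shum (2012) diagonalize products of moment operators taken around four-cycles of observed transitions. Higgins and Jochmans (2025) give sufficient conditions for four consecutive observations to determine a Markov chain with a hidden coordinate. For mixtures of Markov chains, Gupta et al. (2016) and Spaeh and Tsourakakis (2023) align statewise factorizations through linear equations and a bipartite graph like ours. Shaw et al. (2026) recover partially observed decision processes up to a partition of the hidden states, assuming full-rank past and future matrices. To our knowledge, neither a necessary and sufficient condition nor matching risk bounds have been given for the options model.

This paper makes two contributions.

1. Under Assumptions 1–3 below, we recover every *tilt-free* expert by diagonalization. This covers all instances of Nguyen et al. (2023), and also allows deterministic environments and more options than actions. If the high-level policy is positive, no other expert is identifiable (Theorems 3.2 and 3.4).
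2. For tilt-free, positive policies in a strongly connected environment, we give a finite-sample bound from an arbitrary initial distribution. Its leading term is locally minimax optimal at each such instance, up to a factor polynomial in the window length and in inverse positivity and singular-value bounds (Theorems 3.5 and 3.6).

Several tools are borrowed. Decomposing matrices by solving commutation equations is a known technique (Maehara and Murota, 2011; Garg et al., 2020). Keeping the best of several random diagonalizations follows Lehéricy (2018). Traces of inverse Laplacians appear in Cramér–Rao bounds for synchronization (Boumal et al., 2014). The mixing of tilted options is related to the compositionality of linearly solvable control problems (Todorov, 2009).

*Notation:* The $j$th unit column vector is $\delta_j$, and $\mathbf 1$ is the all-ones vector. For a matrix $A$, we write $A^+$ for its Moore–Penrose inverse, $\sigma_j(A)$ for its $j$th largest singular value, and $\|A\|$ for its Frobenius norm. A matrix is *positive* if all its entries are.

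## 2. PROBLEM FORMULATION

### 2.1 HRL with Options Framework

We use the model of Nguyen et al. (2023), with $\omega\ge2$ options, $\zeta$ states and $\alpha$ actions. The pair $(O_1,S_1)$ has an arbitrary distribution $\mu$, and
$$A_t\sim\pi_{lo}(\cdot|S_t,O_t),\qquad S_{t+1}\sim\Phi(\cdot|S_t,A_t),\qquad O_{t+1}\sim\pi_{hi}(\cdot|O_t,S_{t+1}).$$
The limit $\nu(o,s)=\lim_T T^{-1}\sum_{t\le T}\mathbb P(O_t=o,S_t=s)$ exists and is stationary. We call the corresponding stationary law $\bar{\mathbb P}$ the *long-run law*, and put $\nu(s)=\sum_o\nu(o,s)$.

### 2.2 The HIL Problem

The learner knows $\omega$, observes $\{(S_t,A_t)\}_{t=1}^T$, and seeks $\pi_{lo}$ and $\pi_{hi}$. It does not know $\Phi$.

**Definition 2.1.** The policy matrices are $L_s[o,a]=\pi_{lo}(a|s,o)$ and $H_s[o,o']=\pi_{hi}(o'|o,s)$.

**Definition 2.2.** Let $E_t=(S_t,A_t,S_{t+1})$. A triple $e=(s,a,s')$ is a *move* if $w_e=\bar{\mathbb P}(E_t=e)>0$. Put $D_e=\operatorname{diag}(L_s\delta_a)$. Form a bipartite multigraph with vertices $s^-$ and $s^+$ for each state, in which the move $e$ joins $e^-=s^-$ to $e^+=(s')^+$. Its connected components are called *cells*.

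Whenever $e$ appears in a formula, $s,a,s'$ denote its coordinates.

**Definition 2.3.** A *relabeling* assigns a permutation matrix $Q_v$ to each vertex, constant on each cell. It replaces $L_s$ by $Q_{s^-}L_s$ and $H_s$ by $Q_{s^+}H_sQ_{s^-}^{\mathrm T}$.

Relabelings cannot be detected. With $\mu_s=\mu(\cdot,s)$, a path $e_1,\dots,e_T$ has probability
$$\mu_{s_1}^{\mathrm T}\prod_{t=1}^T\Big(\Phi(s_{t+1}|s_t,a_t)\,D_{e_t}H_{s_{t+1}}\Big)\mathbf 1, \tag{1}$$
and the permutations cancel once $\mu$ is also permuted. With one cell, a relabeling is a single permutation of the options.

The expert is *identifiable* if every model with at most $\omega$ options and the same long-run law of states and actions has the same policies up to relabeling. No other restriction is placed on the competing model.

**Definition 2.4.** For $o\ne o'$ and real functions $f,g$ of the state, define a function of the moves by
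$$\nabla_{oo'}(f,g)_e=f(s)L_s[o',a]-L_s[o,a]\,g(s'). \tag{2}$$
The expert is *tilt-free* if every $\nabla_{oo'}$ is injective.

We make three assumptions.

**Assumption 1.** (Invertibility). Every $H_s$ is invertible.

**Assumption 2.** (Common successors). For every move $(s,a,s')$ and option $o$, some action $a'$ has $L_s[o,a']\Phi(s'|s,a')>0$.

**Assumption 3.** (Recurrence). $\nu(o,s)>0$ for all $o,s$.

*Remark 2.1.* Assumption 2 holds in every environment if the $L_s$ are positive. To interpret (2), place $f(s)$ at $s^-$ and $g(s)$ at $s^+$. Summing (2) over parallel moves shows that an element of the kernel is zero or has one strict sign on each cell. Injectivity therefore fails exactly when, on some cell,
$$L_s[o',a]=L_s[o,a]\,g(s')/f(s)\qquad\text{with } f,g>0.$$
We then call $o'$ a *tilt* of $o$.

*Remark 2.2.* The hypotheses of Nguyen et al. (2023) imply ours.

- Assumption 1 is their Assumption 2.
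- Their Assumption 4, that all actions have the same successors, implies our Assumption 2.
- Their Assumptions 3 and 5 give $\bar{\mathbb P}(O_t=o,S_{t+1}=s)>0$. Since $H_s$ has no zero column, our Assumption 3 follows.

Their experts are also tilt-free. In their environments, a kernel element satisfies $f(s)L_s[o',\cdot]=g(s')L_s[o,\cdot]$ for each successor $s'$ of $s$, and they assume that these rows are independent.

## 3. SPECTRAL METHOD OF MOMENTS

We first construct observable matrices that equal the $D_e$ up to scalars and unknown bases. One linear system then reveals those bases.

### 3.1 Moments in HIL

For $\ell\ge1$, define the past and future
$$P_t=(S_{t-\ell},A_{t-\ell},\dots,S_{t-1},A_{t-1}),\qquad F_t=(A_t,S_{t+1},A_{t+1},\dots,S_{t+\ell-1},A_{t+\ell-1}).$$
The following moments involve $2\ell+1$ consecutive state–action pairs:
$$\begin{aligned}K_s[p,q]&=\bar{\mathbb P}(P_t=p,F_t=q\mid S_t=s),\\ J_s[p,a]&=\bar{\mathbb P}(P_t=p,A_t=a\mid S_t=s),\\ M_e[p,q]&=\bar{\mathbb P}(P_t=p,F_{t+1}=q\mid E_t=e).\end{aligned}$$
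Let $B_s[p,o]=\bar{\mathbb P}(P_t=p,O_t=o\mid S_t=s)$, and let $\Gamma_s[o,\cdot]$ be the law of $F_t$ when the chain is at $(o,s)$ at time $t$. By the Markov property,
$$K_s=B_s\Gamma_s,\qquad J_s=B_sL_s,\qquad M_e=c_eB_sD_eH_{s'}\Gamma_{s'}, \tag{3}$$
where $c_e=\nu(s)\Phi(s'|s,a)/w_e=1/\bar{\mathbb P}(A_t=a\mid S_t=s)$.

### 3.2 Diagonalizable Forms

The rank of $K_s$ need not be assumed. Let $d$ be the largest finite distance in the directed graph on states defined by the moves.

**Lemma 3.1.** Let Assumptions 1–3 hold and let the expert be tilt-free. If $\ell\ge\omega(d+1)$, every $K_s$ has rank $\omega$.

**Proof.** By Assumption 3, the state graph is a disjoint union of strongly connected classes. Fix one. Let $\mathcal U_s^k$ be the column space of $\Gamma_s$ for window length $k$, with $\mathcal U_s^0=\operatorname{span}(\mathbf 1)$. These spaces increase with $k$ by marginalization, and
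$$\mathcal U_s^{k+1}=\sum_{e\text{ leaving }s}D_eH_{s'}\mathcal U_{s'}^k .$$
For a successor $s'$ of $s$, the sum $\bar D_{ss'}$ of the $D_e$ over moves from $s$ to $s'$ is invertible by Assumptions 2 and 3. Hence $\dim\mathcal U_s^{k+1}\ge\dim\mathcal U_{s'}^k$. With $r_k=\max_s\dim\mathcal U_s^k$, every $\mathcal U_s^{k+d}$ therefore has dimension at least $r_k$.

We claim that $r_{k+d+1}=r_k$ implies $r_k=\omega$. In that case $\mathcal U_s^{k+d}=\mathcal U_s^{k+d+1}$ for every $s$. The spaces $\mathcal U_{s^-}=\mathcal U_s^{k+d}$ and $\mathcal U_{s^+}=H_s\mathcal U_{s^-}$ all have dimension $r_k$, and $D_e\mathcal U_{e^+}\subseteq\mathcal U_{e^-}$. Thus $\bar D_{ss'}\mathcal U_{e^+}=\mathcal U_{e^-}$.

Follow a spanning tree of a cell from a root $v_0=s_0^-$. This gives $\mathcal U_v=\Psi_v\mathcal U_{v_0}$, with each $\Psi_v$ diagonal and invertible. The diagonal matrices $\Psi_{e^-}^{-1}D_e\Psi_{e^+}$, for $e$ in the cell, preserve $\mathcal U_{v_0}$.

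Suppose their entries at $o$ and $o'$ agreed for every $e$. Then the function $v\mapsto\Psi_v[o,o]/\Psi_v[o',o']$, extended by zero outside the cell, would lie in $\ker\nabla_{oo'}$. So these matrices separate all coordinates, and every coordinate projection is a polynomial in them. Since $\mathcal U_{v_0}$ is invariant under these projections and contains a positive vector, it equals $\mathbb R^\omega$. This proves the claim.

It follows that $r_{(\omega-1)(d+1)}=\omega$, and after $d$ more steps every $\Gamma_s$ has rank $\omega$.

The column spaces $\mathcal V_s^k$ of $B_s^{\mathrm T}$ also increase with $k$. They start from the span of the positive vector $\nu(\cdot,s)$ and satisfy
$$\mathcal V_{s'}^{k+1}=\sum_{e\text{ entering }s'}H_{s'}^{\mathrm T}D_e\mathcal V_s^k.$$
Apply the same argument with $\mathcal V_{s^+}=H_s^{-\mathrm T}\mathcal V_{s^-}$ and the inclusions $D_e\mathcal V_{e^-}\subseteq\mathcal V_{e^+}$. The kernel element is now the reciprocal ratio. Thus every $B_s$ has rank $\omega$, and (3) completes the proof. □

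Shorter windows may suffice. Under the hypotheses of Nguyen et al. (2023), $\ell=1$ does, because their rank-$\omega$ moment is obtained by summing and rescaling rows of our $K_s$.

Suppose every $K_s$ has rank $\omega$. Let the columns of $V_s$ be an orthonormal basis of its row space. Then $G_{s^-}=\Gamma_sV_s$ and $G_{s^+}=H_sG_{s^-}$ are invertible. By (3), the observable matrices
$$W_e=(K_sV_s)^+M_eV_{s'},\qquad Z_s=(K_sV_s)^+J_s \tag{4}$$
satisfy
$$W_e=c_eG_{e^-}^{-1}D_eG_{e^+},\qquad Z_s=G_{s^-}^{-1}L_s. \tag{5}$$
Attach an unknown $X_v\in\mathbb R^{\omega\times\omega}$ to each vertex, and consider the system
$$X_{e^-}W_e=W_eX_{e^+}\qquad\text{for all moves }e. \tag{6}$$

**Theorem 3.2.** Let Assumptions 1–3 hold, let every $K_s$ have rank $\omega$, and let $\kappa$ be the number of cells.

(i) The solution space of (6) has dimension $\omega\kappa+\sum_{o\ne o'}\dim\ker\nabla_{oo'}$.

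(ii) If the expert is tilt-free, the solutions are exactly
$$X_v=G_v^{-1}\Lambda_vG_v, \tag{7}$$
with $\Lambda_v$ diagonal and constant on each cell.

(iii) In that case, take any solution in which each $X_v$ has distinct eigenvalues. For $v=s^\pm$, let the rows of $G'_v$ be the left eigenvectors of $X_v$, in increasing order of eigenvalue, scaled so that $G'_vZ_s\mathbf 1=\mathbf 1$. Up to relabeling,
$$L_s=G'_{s^-}Z_s,\qquad H_s=G'_{s^+}(G'_{s^-})^{-1}. \tag{8}$$

**Proof.** Put $x_v=G_vX_vG_v^{-1}$. By (5), the system becomes $x_{e^-}D_e=D_ex_{e^+}$, or
$$x_{e^-}[o,o']\,L_s[o',a]=L_s[o,a]\,x_{e^+}[o,o'].$$
Different entries $(o,o')$ are decoupled. For $o\ne o'$, the solutions form $\ker\nabla_{oo'}$. For $o=o'$, any two adjacent vertices are joined by a move with $L_s[o,a]>0$, so the solutions are the functions constant on cells. This proves (i) and (ii).

By (7), the rows of $G_v$ are left eigenvectors of $X_v$. They have the required scaling, since $G_{s^-}Z_s=L_s$ and $G_{s^+}Z_s=H_sL_s$ are stochastic. Sorting the eigenvalues applies the same permutation throughout a cell. Hence $G'_v=Q_vG_v$ for a relabeling $(Q_v)$, which gives (8). □

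The shared eigenvalues align the labels, so no separate order-recovery procedure is needed.

### 3.3 The Limits of Identification

The converse and the lower bound use the same deformation of the policies. Fix $o\ne o'$ and set
$$\Theta=\delta_o(\delta_{o'}-\delta_o)^{\mathrm T},\qquad U(x)=I+\frac{x}{1+x}\Theta .$$
Since $\Theta^2=-\Theta$ and $\Theta\mathbf 1=0$, we have $U(x)^{-1}=I-x\Theta$ and $U(x)\mathbf 1=\mathbf 1$. For small $f,g$, define matrices with unit row sums by
$$L'_s=U(f(s))L_s,\qquad H'_s=U(g(s))H_sU(f(s))^{-1}. \tag{9}$$

**Lemma 3.3.** Let $r=\nabla_{oo'}(f,g)$ and $D'_e=\operatorname{diag}(L'_s\delta_a)$. Then
$$D'_eH'_{s'}=U(f(s))\Big(D_e-\frac{r_e}{1+g(s')}\Theta\Big)H_{s'}\,U(f(s'))^{-1}. \tag{10}$$
If $\sigma_\omega(H_s)$ and all entries of $H_s$ are at least $\rho>0$, the derivative $\dot H_s$ of $H'_s$ at zero in the direction $(f,g)$ satisfies
$$\|\dot H_s\|^2\ge\tfrac13\rho^4\big(f(s)^2+g(s)^2\big). \tag{11}$$

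**Proof.** Abbreviate $f=f(s)$, $g=g(s')$, $p=L_s[o,a]$ and $q=L_s[o',a]$. Then $L'_s[o,a]=(p+fq)/(1+f)$ and $r_e=fq-pg$. Row $o$ of $U(f)^{-1}D'_eU(g)$ is
$$\frac{p+fq}{1+g}(\delta_o+g\delta_{o'})^{\mathrm T}-fq\,\delta_{o'}^{\mathrm T}=p\,\delta_o^{\mathrm T}-\frac{r_e}{1+g}(\delta_{o'}-\delta_o)^{\mathrm T}.$$
The other rows are those of $D_e$. This proves (10).

Next, $\dot H_s=g(s)\Theta H_s-f(s)H_s\Theta$. Row $o'$ gives $\sqrt2\rho|f(s)|\le\|\dot H_s\|$. Row $o$ gives $\sqrt2\rho|g(s)|\le\|\dot H_s\|+\sqrt2|f(s)|$. Together these imply (11). □

**Theorem 3.4.** Let Assumptions 1–3 hold.

(i) A tilt-free expert is identifiable, already from the long-run law of $2\omega(d+1)+1$ consecutive state–action pairs.

(ii) Suppose every $H_s$ is positive and the expert is not tilt-free. Then a continuum of experts, no two related by a relabeling, produce the same long-run law of states and actions in the same environment.

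**Proof.** (i) Take $\ell=\omega(d+1)$. A competing model has the same moves and moments, and its own factorization (3). By Lemma 3.1, $K_s$ has rank $\omega$. The competitor therefore has exactly $\omega$ options, and its $B_s$ has no zero column, so it satisfies Assumption 3.

For a successor $s'$ of $s$, summing over the moves from $s$ to $s'$ gives
$$\sum_e w_eM_e=\nu(s)B_s\Big(\sum_e\Phi(s'|s,a)D_e\Big)H_{s'}\Gamma_{s'}.$$
The expert's factorization shows that this matrix has rank $\omega$. The two middle factors of the competitor are thus invertible. Every state has a predecessor, so the competitor satisfies Assumptions 1 and 2.

Both models give the same system (6). By Theorem 3.2(i) the competitor is tilt-free, and (8) returns the policies of both models up to relabeling.

(ii) By Remark 2.1, some $\ker\nabla_{oo'}$ contains a nonzero $(f,g)\ge0$. Apply (9) to $(bf,bg)$ for small $b\ge0$. The rows of $L'_s$ are convex combinations of rows of $L_s$, and $H'_s$ remains positive. The weights $\nu(\cdot,s)^{\mathrm T}U(bf(s))^{-1}$ form a positive initial distribution.

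Since $r=0$, the factors (10) telescope in (1). Triples that are not moves have probability zero in both models. The new model therefore has exactly the stationary observation law of the expert. By (11), different small values of $b$ give different policies, and there are only finitely many relabelings. □

### 3.4 Proposed Method of Moments for HIL

Hats denote empirical quantities. Given $\ell$, the estimator is as follows.

**Step 1:** Count the $n=T-2\ell$ windows of $2\ell+1$ pairs. Form $\hat w_e,\hat K_s,\hat J_s,\hat M_e$ and the cells of the observed moves.

**Step 2:** Let $\hat V_s$ contain the top $\omega$ right singular vectors of $\hat K_s$. Compute $\hat W_e$ and $\hat Z_s$ by (4).

**Step 3:** In each cell, find the span $\hat{\mathcal N}$ of the eigenvectors for the $\omega$ smallest eigenvalues of the quadratic form
$$(X_v)\mapsto\sum_e\hat w_e\|X_{e^-}\hat W_e-\hat W_eX_{e^+}\|^2 .$$

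**Step 4:** Fix a vertex $v_0$ of the cell and give $\hat{\mathcal N}$ the Euclidean norm $\|X_{v_0}\|$. Draw $\lceil2\log_2T\rceil$ independent uniform points from its unit sphere. Keep the one with the largest minimum gap between the real parts of the eigenvalues of $X_{v_0}$.

**Step 5:** Compute $\hat L_s$ and $\hat H_s$ as in Theorem 3.2(iii), using $\hat Z_s$, and clip their entries to $[0,1]$. If any step is undefined or gives non-real output, return uniform policies.

### 3.5 Performance Discussion

The method reads the data once. Its remaining work consists of singular value decompositions of sparse count matrices, symmetric eigenproblems of total size at most $2\zeta\omega^2$, and small matrix operations.

Call the expert *$\rho$-regular* if $\sigma_\omega(H_s)$ and all entries of $L_s$ and $H_s$ are at least $\rho>0$, and every state can be reached from every other. Then $(O_t,S_t)$ is irreducible, possibly periodic, and Assumptions 1–3 hold. Let $\tau$ be its largest expected hitting time and let $w_{\min}=\min_ew_e$. We use the loss
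$$\mathrm{ERROR}^2=\min_{\text{relabelings}}\sum_s\nu(s)\Big(\|\hat L_s-L_s\|^2+\|\hat H_s-H_s\|^2\Big).$$

Give the domain and codomain of $\nabla_{oo'}$ the norms
$$\|(f,g)\|_\nu^2=\sum_s\nu(s)\big(f(s)^2+g(s)^2\big),\qquad\|r\|_w^2=\sum_ew_er_e^2.$$
The operator $\nabla_{oo'}^*\nabla_{oo'}$ is a Laplacian of the bipartite graph, twisted by the two options. For a tilt-free expert, define
$$\mathcal R=\sum_{o\ne o'}\operatorname{tr}\big[(\nabla_{oo'}^*\nabla_{oo'})^{-1}\big]. \tag{12}$$
Each Laplacian has $2\zeta$ eigenvalues, all at most $2$, so $\mathcal R\ge\zeta$.

**Theorem 3.5.** Let the expert be $\rho$-regular and tilt-free, and let $\sigma_\omega(K_s)\ge\rho$ for all $s$. For every initial distribution and every $T$, the estimator satisfies
$$\mathbb E\,\mathrm{ERROR}^2\le\frac{C\mathcal R}{T}+\frac{C'}{T^2}.$$
Here $C$ is a universal polynomial in $\ell$ and $1/\rho$, and $C'$ is a universal polynomial in $\ell,1/\rho,\mathcal R,\tau$ and $1/w_{\min}$.

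**Theorem 3.6.** Let the expert be $\rho$-regular and tilt-free. Fix $\Phi$ and $\mu$, which the estimator may know. For every neighborhood $\mathcal B$ of the expert's policies,
$$\liminf_{T\to\infty}\ T\inf_{\text{estimators}}\ \sup_{\theta\in\mathcal B}\mathbb E_\theta\,\mathrm{ERROR}^2\ge\frac{\mathcal R}{C},$$
where $C$ is a universal polynomial in $1/\rho$.

The proofs are in Appendices A and B. By continuity, the upper bound holds uniformly on a small neighborhood with $\rho/2$ in place of $\rho$. Under the hypotheses of Theorem 3.5, the local asymptotic minimax risk is therefore $\mathcal R/T$, up to factors depending only on $\ell$ and $\rho$.

Lemma 3.1 guarantees that admissible $\ell$ and $\rho$ exist for every regular tilt-free expert. It gives no quantitative lower bound on $\sigma_\omega(K_s)$, so the two bounds can be far apart when these moments are ill-conditioned.

## 4. EXAMPLES

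The following environments are deterministic, and the calculations are exact.

**A ring.** Let the states be the integers modulo $\zeta\ge3$, with actions $\pm1$ and $s'=s+a$. Let option $o$ choose $+1$ with probability $p_o\in(0,1)$, where the $p_o$ are distinct. Let the $H_s$ be positive and invertible.

A tilt would make $g(s+1)/g(s-1)$ a constant different from $1$, which is impossible around the ring. So any number of such options is identifiable with two actions, as are their small perturbations. For $\omega\ge5$, this open set of experts has more free parameters ($\zeta\omega^2$) than there are windows of four pairs ($16\zeta$).

Now take two options, order the actions as $(+1,-1)$, and let
$$L_s=H_s=\tfrac13\begin{bmatrix}2&1\\1&2\end{bmatrix}. \tag{13}$$
Both $\nu$ and $w$ are uniform. The values of $\nabla_{12}$ on the two moves from $s$ are
$$r_+(s)=\tfrac13\big(f(s)-2g(s+1)\big),\qquad r_-(s)=\tfrac13\big(2f(s)-g(s-1)\big). \tag{14}$$
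In $L^2(\nu)$, the triangle inequality gives $\|r_+\|+\|r_-\|\ge(\|f\|+\|g\|)/3$. All Laplacian eigenvalues are thus at least $1/36$, and by symmetry $\zeta\le\mathcal R\le144\zeta$. For $\ell=1$, the nonzero rows of $K_s$ form $\frac12L_s^{\mathrm T}H_sL_s$, so $\sigma_2(K_s)=1/54$. The local asymptotic minimax risk is $\zeta/T$ up to absolute constants.

**A corridor.** Keep (13) on the states $1,\dots,\zeta$, where a step into a wall leaves the state unchanged. Then (14) holds with $g(0)=g(1)$ and $g(\zeta+1)=g(\zeta)$. Setting every residual except $r_+(\zeta)$ to zero forces, up to scale,
$$g(s)=4^{-\lfloor s/2\rfloor},\qquad f(s)=g(s-1)/2\qquad(1\le s\le\zeta).$$

For even $\zeta$, we get $r_+(\zeta)=0$. The expert is not identifiable, although all its policy matrices are positive and invertible.

For odd $\zeta$, we get $r_+(\zeta)=-2^{-\zeta}$, so the expert is identifiable. Reflection gives $\nu(1)=\nu(\zeta)$, so the Rayleigh quotient of $(f,g)$ is at most $4^{-\zeta}$. Hence $\mathcal R\ge4^\zeta$, and the lower bound of Theorem 3.6 is exponential in the length of the corridor.

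**Soft subgoal policies.** In a strongly connected deterministic environment, let
$$L_s[o,a]=\pi_0(a|s)\exp(\varphi_o(s'))/z_o(s),$$
where $\pi_0$ is a common positive policy, $\varphi_o$ is a value function and $z_o$ normalizes. Then $f=z_{o'}/z_o$ and $g=\exp(\varphi_{o'}-\varphi_o)$ lie in the kernel of (2). With positive invertible $H_s$, such experts are never identifiable, however different their subgoals are.

## 5. CONCLUSIONS AND FUTURE WORK

Under Assumptions 1–3 and with a positive high-level policy, tilts are the only obstruction to identification in HIL. For regular experts with well-conditioned moments, the same operator that detects tilts determines the local minimax risk, and a spectral estimator attains it up to constants. We have not characterized identifiability for singular $H_s$, or for tilted experts whose $H_s$ have zero entries. The best dependence on $\ell$ and $\rho$ also remains open.

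## Appendix A. PROOF OF THEOREM 3.5

The factors $C$ and $C'$ may change from line to line within the classes stated in the theorem. In this appendix, $O(\cdot)$ hides a factor $C'$.

We have $\omega,\alpha\le1/\rho$ and $1\le c_e\le1/\rho$. The numbers of states and moves are at most $1/w_{\min}$. Since $\|B_s\|\le1$, $\|\Gamma_s\|\le\sqrt\omega$ and $\sigma_\omega(K_s)\ge\rho$, the matrices $B_s^+,\Gamma_s^+,G_v,G_v^{-1}$ have norm at most $C$. Clipping gives $\mathrm{ERROR}^2\le C$, so we may assume $n\ge C'$ and $n\ge T/2$.

### A.1 Empirical frequencies

Let $\psi_t$ be a fixed function of the window centered at $t$, including its options, with values in a Euclidean unit ball. Let $\bar\psi$ be its stationary mean. We claim that
$$\mathbb E\Big\|n^{-1}\sum_t\psi_t-\bar\psi\Big\|^4=O(n^{-2}). \tag{A.1}$$

Put $Y_t=(O_{t-\ell},S_{t-\ell})$ and $h(y)=\mathbb E[\psi_t\mid Y_t=y]$. The terms $\psi_t-h(Y_t)$ split by residue modulo $2\ell+1$ into martingale difference sequences bounded by $2$.

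Fix $y_0$. Let $\chi(y)$ be the expected sum of $h-\bar\psi$ along the chain started at $y$, before it hits $y_0$. Then $\|\chi(y)\|\le2\tau$ and
$$h(y)-\bar\psi=\chi(y)-\mathbb E[\chi(Y_{t+1})\mid Y_t=y].$$
This holds for $y\ne y_0$ by conditioning on the first step, and at $y_0$ because both sides have $\nu$-mean zero. Thus $\sum_t(h(Y_t)-\bar\psi)$ is a martingale with increments at most $4\tau$, plus a term of norm at most $4\tau$.

A Euclidean martingale $m_k$, with $m_0=0$ and increments at most $b$, satisfies $\mathbb E\|m_{k+1}\|^4\le\mathbb E\|m_k\|^4+8b^2\mathbb E\|m_k\|^2+3b^4$. Hence $\mathbb E\|m_n\|^4\le4b^4n^2$, which proves (A.1).

Apply (A.1) to the indicator vectors of
$$S_t,\quad E_t,\quad(P_t,O_t,S_t),\quad(P_t,S_t,F_t),\quad(P_t,S_t,A_t),\quad(P_t,E_t,F_{t+1}).$$
Let $\varepsilon$ be the sum of the norms of the six deviations. Then $\mathbb E\varepsilon^4=O(n^{-2})$. For $n\ge C'$ it follows that
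$$n^{-1}\sum_t\mathbb P(E_t=e)\le2w_e. \tag{A.2}$$
The event $\varepsilon>1/C'$ contributes $O(n^{-2})$ to the risk. All expansions below are made on its complement, where every move is observed.

### A.2 Expansion of the moments

Let $\hat B_s$ be the unobserved empirical version of $B_s$, and let $\hat c_e=\hat\nu(s)\Phi(s'|s,a)/\hat w_e$. Define
$$\begin{aligned}\Delta_s&=\frac1{n\nu(s)}\sum_t\mathbb I_{\{S_t=s\}}\delta_{P_t}\big(\delta_{F_t}^{\mathrm T}-\delta_{O_t}^{\mathrm T}\Gamma_s\big),\\ \Delta'_s&=\frac1{n\nu(s)}\sum_t\mathbb I_{\{S_t=s\}}\delta_{P_t}\big(\delta_{A_t}^{\mathrm T}-\delta_{O_t}^{\mathrm T}L_s\big),\\ \Delta_e&=\frac1{nw_e}\sum_t\delta_{P_t}\Big(\mathbb I_{\{E_t=e\}}\delta_{F_{t+1}}^{\mathrm T}-\mathbb I_{\{S_t=s\}}\Phi(s'|s,a)\delta_{O_t}^{\mathrm T}D_eH_{s'}\Gamma_{s'}\Big).\end{aligned}$$
These matrices are $O(\varepsilon)$. Up to errors $O(\varepsilon^2)$ from the empirical denominators,
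$$\hat K_s=\hat B_s\Gamma_s+\Delta_s,\qquad\hat J_s=\hat B_sL_s+\Delta'_s,\qquad\hat M_e=\hat c_e\hat B_sD_eH_{s'}\Gamma_{s'}+\Delta_e.$$

Optimality of the truncated singular value decomposition gives $\|K_s(I-\hat V_s\hat V_s^{\mathrm T})\|\le2\|\hat K_s-K_s\|$. The law of the output is unchanged by orthogonal changes of basis in $\hat V_s$, so we may take $\hat V_s=V_s+O(\varepsilon)$.

Put $\tilde G_{s^-}=\Gamma_s\hat V_s$ and $\tilde G_{s^+}=H_s\tilde G_{s^-}$. Then $\tilde G_v=G_v+O(\varepsilon)$ and $\hat V_s\tilde G_{s^-}^{-1}=\Gamma_s^++O(\varepsilon)$. Consequently
$$\hat K_s\hat V_s=\tilde B_s\tilde G_{s^-},\qquad\tilde B_s=\hat B_s+\Delta_s\Gamma_s^++O(\varepsilon^2),$$
and $\tilde B_s^+\hat B_s=I-B_s^+\Delta_s\Gamma_s^++O(\varepsilon^2)$. Substitution in (4) yields
$$\tilde G_{e^-}\hat W_e\tilde G_{e^+}^{-1}=\hat c_eD_e+N_e+O(\varepsilon^2),\qquad\tilde G_{s^-}\hat Z_s=L_s+N'_s+O(\varepsilon^2), \tag{A.3}$$
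where
$$N_e=B_s^+\big(\Delta_e\Gamma_{s'}^+H_{s'}^{-1}-c_e\Delta_s\Gamma_s^+D_e\big),\qquad N'_s=B_s^+\big(\Delta'_s-\Delta_s\Gamma_s^+L_s\big).$$
We regard $N$ and $N'$ as defined on the whole sample space.

Extend $\|\cdot\|_w$ and $\|\cdot\|_\nu$ entrywise to families of matrices. For a deterministic family $u=(u_e)$, we can write $\langle u,N\rangle_w=n^{-1}\sum_t\xi_t$, with
$$|\xi_t|\le C\Big(\|u_{E_t}\|+\sum_{e\text{ leaving }S_t}\frac{w_e}{\nu(S_t)}\|u_e\|\Big).$$
Each $\xi_t$ has mean zero given the history through $(O_t,S_t)$, and is determined by time $t+\ell$. Terms more than $\ell$ apart are therefore uncorrelated. Jensen's inequality and (A.2) give the first bound below. The same argument, with summands of norm at most $C\,\mathbb I_{\{S_t=s\}}/\nu(s)$, gives the second:
$$\mathbb E\langle u,N\rangle_w^2\le\frac Cn\|u\|_w^2,\qquad\mathbb E\|N'_s\|^2\le\frac C{n\nu(s)}. \tag{A.4}$$

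### A.3 The approximate solution space

Work in one cell, with coordinates $x_v=\tilde G_vX_v\tilde G_v^{-1}$. Define
$$(\mathcal Dx)_e=c_e(x_{e^-}D_e-D_ex_{e^+}),$$
and obtain $\hat{\mathcal D}$ by replacing $c_eD_e$ with $\tilde G_{e^-}\hat W_e\tilde G_{e^+}^{-1}$. By (A.3), $\hat{\mathcal D}=\mathcal D+O(\varepsilon)$.

The form in Step 3 is the squared norm of $\hat{\mathcal D}x$ for an inner product within $O(\varepsilon)$ of the deterministic inner product given by
$$\|r\|_*^2=\sum_ew_e\|G_{e^-}^{-1}r_eG_{e^+}\|^2 .$$
The norms $\|\cdot\|_*$ and $\|\cdot\|_w$ agree within a factor $C$.

By the proof of Theorem 3.2, $\ker\mathcal D$ consists of the constant diagonal families. The nonzero singular values of $\mathcal D$ are at least $1/C'$. On off-diagonal entries, this holds because every Laplacian eigenvalue is at least $1/\mathcal R$. On diagonal entries, it follows by summing differences along paths of at most $2\zeta$ moves.

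Singular values change by at most the norm of a perturbation. So the form in Step 3 has $\omega$ eigenvalues of size $O(\varepsilon^2)$, and the others are at least $1/C'$.

For $X\in\hat{\mathcal N}$, write $x=\Lambda+y$, where $\Lambda$ is the Euclidean projection of $x$ onto $\ker\mathcal D$. We identify $\Lambda$ with one diagonal matrix. Since $\|\mathcal Dx\|=O(\varepsilon)\|x\|$, we have $\|y\|=O(\varepsilon)\|x\|$. It follows that $\|\Lambda\|$ and $\|X_{v_0}\|$ agree within a factor $C$. In particular, Step 4 is well defined, and $X\mapsto\Lambda$ is a linear isomorphism onto the diagonal matrices.

Now let $\|X_{v_0}\|=1$, so that $y=O(\varepsilon)$. Diagonal matrices commute, so (A.3) gives
$$\hat{\mathcal D}x=\mathcal Dy+[\Lambda,N]+O(\varepsilon^2),\qquad[\Lambda,N]_e=\Lambda N_e-N_e\Lambda.$$
The vector $X$ lies in a sum of eigenspaces with eigenvalues $O(\varepsilon^2)$. Evaluating the bilinear form of Step 3 against any $x'$ therefore gives
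$$\big\langle\mathcal Dx',\ \mathcal Dy+[\Lambda,N]\big\rangle_*=O(\varepsilon^2)\|x'\|.$$
Let $\Pi$ be the $*$-orthogonal projection onto the range of $\mathcal D$. It is deterministic, has operator norm at most $C$ for $\|\cdot\|_w$, and
$$\mathcal Dy=-\Pi[\Lambda,N]+O(\varepsilon^2).$$

Let $\mathcal T$ act on each off-diagonal entry $(o,o')$ by dividing by $c_e$ and applying $(\nabla_{oo'}^*\nabla_{oo'})^{-1}\nabla_{oo'}^*$, and let it discard diagonal entries. The off-diagonal part of $x$ is then $x^{\mathrm{off}}=\mathcal T\mathcal Dy$. The squared Hilbert–Schmidt norm of $\mathcal T$ is at most the contribution of this cell to $\mathcal R$.

The matrix $\Lambda$ is random, but its entries are at most $C$ in modulus. Hence
$$\|x^{\mathrm{off}}\|_\nu\le C\sum_{j=1}^\omega\big\|\mathcal T\Pi[\delta_j\delta_j^{\mathrm T},N]\big\|_\nu+O(\varepsilon^2).$$
Each term in the sum is a deterministic linear image of $N$. By (A.4), its second moment is at most $C/n$ times the squared Hilbert–Schmidt norm of that linear map. Summing over cells gives
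$$\mathbb E\big[\|x^{\mathrm{off}}\|_\nu^2\,\mathbb I_{\{\varepsilon\le1/C'\}}\big]\le C\mathcal R/n+O(n^{-2}). \tag{A.5}$$

### A.4 Recovery of the policies

Each difference $\Lambda[o,o]-\Lambda[o',o']$ is a linear functional on $\hat{\mathcal N}$ of norm at least $1/C$. A coordinate of a uniform unit vector in $\mathbb R^\omega$ has modulus below $b$ with probability at most $b\sqrt\omega$. By a union bound, one draw makes all gaps of $\Lambda$ at least $1/C$ with probability at least $1/2$.

By Gershgorin's theorem, the eigenvalues of $x_v=\Lambda+O(\varepsilon)$ can be matched to those of $\Lambda$ within $O(\varepsilon)$. Except with probability $T^{-2}$ per cell, the retained draw therefore has gaps at least $1/C$. Each real matrix $x_v$ then has disjoint Gershgorin discs. Its eigenvalues are real, simple and ordered like those of $\Lambda$. Relabel so that this order is increasing.

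Let $u$ be the $o$th left eigenvector of $x_v$, with eigenvalue $\lambda$. The equations
$$u_j(\lambda-x_v[j,j])=\sum_{i\ne j}u_ix_v[i,j],\qquad j\ne o,$$
show that it can be scaled to satisfy $\|u-\delta_o^{\mathrm T}\|\le C\|x_v^{\mathrm{off}}\|$. By (A.3), the normalized eigenvector matrix of Step 5 at $v=s^\pm$ is thus $(I+R_v)\tilde G_v$, with
$$\|R_v\|\le C\big(\|x_v^{\mathrm{off}}\|+\|N'_s\|\big)+O(\varepsilon^2).$$
Before clipping, which cannot increase the error,
$$\hat L_s=(I+R_{s^-})\big(L_s+N'_s+O(\varepsilon^2)\big),\qquad\hat H_s=(I+R_{s^+})H_s(I+R_{s^-})^{-1}.$$
Therefore
$$\mathrm{ERROR}^2\le C\|x^{\mathrm{off}}\|_\nu^2+C\sum_s\nu(s)\|N'_s\|^2+O(\varepsilon^4).$$
Taking expectations and using (A.4), (A.5) and $\zeta\le\mathcal R$ proves the theorem. □

## Appendix B. PROOF OF THEOREM 3.6

We use Assouad's hypercube argument (see Tsybakov, 2009). Here $C$ is polynomial in $1/\rho$, and $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the instance fixed.

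Choose $(o,o')$ contributing at least $\mathcal R/\omega^2$ to (12). Let $h_1,\dots,h_{2\zeta}$ be an orthonormal eigenbasis of its Laplacian, with eigenvalues $\lambda_j$. For $\eta\in\{\pm1\}^{2\zeta}$ and a constant $b>0$, let $\theta_\eta$ be the policies (9) with
$$(f,g)=h_\eta=b\sum_j\frac{\eta_j\,h_j}{\sqrt{T\lambda_j}}.$$
For large $T$, these are valid policies in $\mathcal B$, and their stationary state probabilities are at least $\nu(s)/2$. It therefore suffices to bound the loss weighted by $\nu$.

**Neighboring hypotheses are hard to distinguish.** Put
$$\beta_e(\eta)=\frac{(\nabla_{oo'}h_\eta)_e}{L_s[o,a]\,(1+g(s'))}.$$
Define an auxiliary process $\mathbb Q_\eta$ with the original $\mu$, $\Phi$ and $L_s$, whose option transition after the move $e$ is $(I-\beta_e(\eta)\Theta)H_{s'}$. For large $T$, this matrix is stochastic with entries at least $\rho/2$.

By (1) and (10), the observation law of $\theta_\eta$ equals that of $\mathbb Q_\eta$ with the initial weights $\mu_s^{\mathrm T}$ replaced by the possibly signed weights $\mu_s^{\mathrm T}U(f(s))$. By linearity, the two observation laws are within $O(T^{-1/2})$ in total variation.

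If $\eta$ and $\eta'$ differ only in coordinate $j$, then
$$|\beta_e(\eta)-\beta_e(\eta')|\le\frac{2b\,|(\nabla_{oo'}h_j)_e|}{\rho\sqrt{T\lambda_j}}+O(T^{-1}).$$
The time-averaged law of $E_t$ under $\mathbb Q_\eta$ tends to $w$. Indeed, the transition kernel tends to the expert's, so every limit of the averaged law of $(O_t,S_t)$ is stationary for the expert and equals $\nu$.

Use the chain rule for relative entropy, and bound each conditional divergence by the $\chi^2$ divergence. Since $\|\nabla_{oo'}h_j\|_w^2=\lambda_j$,
$$\mathrm{KL}(\mathbb Q_\eta\|\mathbb Q_{\eta'})\le C\sum_{t\le T}\mathbb E_{\mathbb Q_\eta}\big(\beta_{E_t}(\eta)-\beta_{E_t}(\eta')\big)^2\le Cb^2+o(1).$$
Take $b$ to be a sufficiently small inverse polynomial in $1/\rho$. By Pinsker's inequality, the observation laws of $\theta_\eta$ and $\theta_{\eta'}$ are then within $1/2$ in total variation for large $T$. If $\eta$ is uniform, every guess of $\eta_j$ errs with probability at least $1/4$.

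**The hypotheses are separated in loss.** No nontrivial relabeling fixes the expert. Otherwise two options would coincide on a cell, which is a tilt with $f=g=1$. For large $T$, the best relabeling between any $\theta_\eta$ and $\theta_{\eta'}$ is therefore the identity. The map (9) is smooth, so (11) gives
$$\mathrm{ERROR}^2(\theta_\eta,\theta_{\eta'})\ge\frac{\|h_\eta-h_{\eta'}\|_\nu^2}{C}=\frac{4b^2}{CT}\sum_{j:\,\eta_j\ne\eta'_j}\frac1{\lambda_j}.$$

Relabelings form a group of isometries, so $\mathrm{ERROR}$ satisfies the triangle inequality. Given any estimate, let $\theta_{\hat\eta}$ be the nearest hypothesis. Its distance from $\theta_\eta$ is at most twice the estimation error. Averaging over $\eta$ gives
$$\max_\eta\mathbb E_{\theta_\eta}\mathrm{ERROR}^2\ge\frac{b^2}{4CT}\sum_j\frac1{\lambda_j}\ge\frac{b^2\,\mathcal R}{4C\omega^2T}.$$
Since $\omega\le1/\rho$, the theorem follows. □
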